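\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}

\title{On the Best Possible Performance of Treatment Allocation with Small Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Rafi found that the feasible Neyman Allocation, computed from a pilot of
size $m$, loses to balanced randomization on an interval of standard deviation
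ratios whose length is of order $\sqrt{\kappa/m}$, where $\kappa$ is the
kurtosis. We determine how short this interval can be made by any allocation
rule, assuming only a bound on the kurtosis. The answer is exponentially small in
$m/\sqrt{\kappa}$. Our bounds hold for fixed $m$, and their exponents agree when
$\kappa$ is large or outcomes have no skewness. Beating balance whenever the
variances differ by a relative amount $w$ therefore takes a pilot of order
$\sqrt{\kappa}\log(1/w)$, instead of $\kappa/w^2$. Below about
$1.76\sqrt{\kappa}$ observations, no amount of heteroskedasticity is enough. We
also find the sharp asymptotic trade-off between the length of the interval and
worst-case regret relative to the infeasible Neyman Allocation.
\end{abstract}

\noindent{\it JEL Classification:} C21, C44, C90

\noindent{\it Keywords:} Experiment design, pilot studies, Neyman Allocation,
kurtosis, minimax bounds

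\section{Introduction}

In a two-wave experiment, the pilot can be used to choose the share of the main
wave that is treated. The variance of the difference in means is smallest when
the two arms are sampled in proportion to their standard deviations
\citep{neyman}. A small pilot estimates these poorly, and acting on it can be
worse than ignoring it. This paper asks when some use of the pilot is guaranteed
to improve on balanced randomization.

Our starting point is \citet{cairafi}, who answer this question for the plug-in
rule, known as the feasible Neyman Allocation (FNA). They show that it loses to
balance exactly when the ratio of standard deviations lies in an interval $C_m$
around one. For sub-Gaussian outcomes with kurtosis $\kappa$, their expansion
gives $C_m$ a length of order $\sqrt{\kappa/m}$. They also examine modified rules
by simulation. This leaves open whether the interval reflects a limit of the
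pilot or a weakness of the rule.

We optimize over all rules. Our first result is that, over all distributions with
kurtosis at most $\kappa$, the shortest attainable interval has length
\[
  \exp\{-(1+o(1))\,m/\sqrt{\kappa}\}
\]
when $\kappa$ and $m/\sqrt\kappa$ are large. This follows from upper and lower
bounds that are valid for fixed $m$ and $\kappa$. The decay in $m$ thus improves
from polynomial to exponential, the critical pilot size falls from $\kappa$ to
$\sqrt\kappa$, and sub-Gaussian tails are not needed. For pilots smaller than
about $1.76\sqrt\kappa$, the warning of Cai and Rafi extends to every rule and to
arbitrarily strong heteroskedasticity.

The rule behind this result moves only slightly away from balance, so its gain is
small. Our second result concerns rules that also collect almost all of the
available gain. Suppose the variance must stay within a factor $1+r$ of that of
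the infeasible Neyman Allocation, uniformly over the class, where
$1/m\ll r\ll1$. Then the shortest attainable interval has length
\[
  m^{-1/2}\exp\Big\{-(1+o(1))\frac{mr}{2(\kappa-1)}\Big\}.
\]
In particular, a regret of order $(\log m)/m$ is enough to make it smaller than
any given power of $1/m$.

The closest recent work is \citet{yamin}, who chooses the allocation by
minimizing the worst regret over a confidence set for the variances. For outcomes
in $[0,1]$, that rule attains the minimax regret rate and keeps the worst-case
protection of balance with high probability. It also has a version for bounded
kurtosis. \citet{lin} give exact conditions under which a two-stage plug-in
design beats uniform sampling with several Gaussian arms. \citet{zhao} shows that
balance has the optimal competitive ratio among designs that use no data, and
bounds the ratio for multi-stage designs. To our knowledge, the smallest region
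in which a rule can fail to beat balance has not been determined before.

Several of our tools are borrowed. Estimators built from Chebyshev polynomials
are used by \citet{wuyang}, and the same square-root saving appears in
\citet{linial}. \citet{mccormack} relates the existence of unbiased tests to the
degree of separating polynomials. Perturbation by a rare, distant atom goes back
to \citet{bahadur}. Our second result is an analogue of estimation subject to
doing well at a point \citep{bickel}, and its lower bound uses a change of
measure in the spirit of \citet{brownlow}. The matching rule acts on a confidence
interval, as Yamin's does. That interval combines the median of means
\citep{nemirovsky}, block estimates of the variance \citep{catoni}, and the
product bounds used by \citet{waudby}.

Section \ref{sec:framework} sets up the problem and Section \ref{sec:toy}
explains the mechanism in a toy example. Section \ref{sec:results} states the
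results and Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Framework}\label{sec:framework}

We follow the set-up of \citet{cairafi}. The potential outcomes $Y(0)$ and $Y(1)$
have marginal laws $F=(F_0,F_1)$, means $\mu(a)$ and variances $\sigma^2(a)$.

\begin{assumption}
For a given $\kappa\ge3$, $F$ belongs to the class $\F_\kappa$ of pairs with
$0<\sigma^2(a)<\infty$ and $\E(Y(a)-\mu(a))^4\le\kappa\sigma^4(a)$ for
$a\in\{0,1\}$.
\end{assumption}

\begin{assumption}
The pilot has $m=2k\ge4$ units. Its outcomes $Y_{a,i}\sim F_a$, for
$a\in\{0,1\}$ and $i\le k$, are mutually independent and independent of the main
wave.
\end{assumption}

A \emph{rule} is a measurable function $p$ of the pilot with values in $(0,1)$.
It gives the treated share in a completely randomized main wave of $n$ i.i.d.\
units. As $n\to\infty$ with $m$ fixed, $\sqrt n$ times the error of the
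difference in means has a mixed normal limit with variance
\[
  \Sigma(p,F)=\E\left[\frac{\sigma^2(1)}{p}+\frac{\sigma^2(0)}{1-p}\right].
\]
By Jensen's inequality, nothing is gained from randomized rules. The balanced
allocation is $p=\frac12$. The infeasible Neyman Allocation is
$p_*=\sigma(1)/(\sigma(0)+\sigma(1))$, with variance
$\Sigma_*=(\sigma(0)+\sigma(1))^2$. We measure heteroskedasticity by
\[
  \lambda=\log\frac{\sigma(1)}{\sigma(0)},\qquad
  \Delta=\tanh\lambda=\frac{\sigma^2(1)-\sigma^2(0)}{\sigma^2(1)+\sigma^2(0)}.
\]

\begin{definition}
A rule $p$ \emph{wins} at $F$ if $\Sigma(p,F)<\Sigma(\frac12,F)$. Let $C_m(p)$ be
the set of ratios $\sigma(1)/\sigma(0)$ of those $F\in\F_\kappa$ at which $p$
does not win. The \emph{radius} $w(p)$ is the supremum of $|\Delta|$ over the
same $F$. Finally, $w_m^*(\kappa)=\inf_p w(p)$.
\end{definition}

If $w=w(p)<1$, the smallest interval $[1/c,c]$ containing $C_m(p)$ has length
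$2w/\sqrt{1-w^2}$. If $w(p)=1$, there is no such interval.

It is convenient to describe a rule by $\ell=\log(p/(1-p))$ or by its \emph{tilt}
$T=\sinh\ell$, which can be any real statistic. Let $h(T)=\sqrt{1+T^2}-1$.
Substituting $1/p=1+e^{-\ell}$ and $1/(1-p)=1+e^{\ell}$ gives
\begin{equation}\label{eq:H}
  H(p,F):=\frac{\Sigma(p,F)-\Sigma(\frac12,F)}{\sigma^2(0)+\sigma^2(1)}
  =\E[h(T)-\Delta T].
\end{equation}
We have $\max\{0,|T|-1\}\le h(T)\le T^2/2$. Hence, if $p$ wins at $F$,
\begin{equation}\label{eq:win}
  \E|T|\le\frac1{1-|\Delta|}\qquad\text{and}\qquad \Delta\,\E T>\E h(T)\ge0.
\end{equation}

\section{Toy Example}\label{sec:toy}

Suppose for a moment that the scale is known, say $\sigma^2(0)+\sigma^2(1)=1$.
Let $T$ be $\eta>0$ times the difference of the two sample variances. Then
$\E T=\eta\Delta$ and $\E T^2\le\kappa\eta^2$, so
\[
  H(p,F)\le\kappa\eta^2/2-\eta\Delta^2 .
\]
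The rule wins once $\Delta^2>\kappa\eta/2$, and this threshold can be made as
small as we like, even with $m=4$. Noise in a small tilt has only a second-order
cost. What matters is that its mean has the correct sign.

The real obstacle is that the scale is unknown. Let $\rho_A$ be the uniform law
on $\{-A,A\}$, and consider
\[
  F_a=(1-t)G_a+t\rho_A ,
\]
where $G_0$ and $G_1$ are bounded and $A$ is very large. The kurtosis is close to
$1/t$, so any $t>1/\kappa$ is allowed. The two arms are nearly homoskedastic,
whatever $G$ is. With probability $(1-t)^m$, however, the pilot sees only $G$.
This suggests that about $\kappa$ observations are needed to avoid being misled.

But $\E T$ is a polynomial of degree at most $m$ in $t$, and such a polynomial
can fall much faster than $(1-t)^m$. A Chebyshev polynomial is smaller on
$[1/\kappa,1]$ than at $t=0$ by the factor
$\cosh(2m\artanh\kappa^{-1/2})$, and no polynomial of that degree does better.
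This is the source of the ratio $m/\sqrt\kappa$ in the next section.

\section{Theoretical Results}\label{sec:results}

\subsection{Review of Results for the FNA}

The FNA $\widetilde p$ replaces $\sigma(a)$ in $p_*$ by the pilot standard
deviation $\widetilde\sigma(a)$. Fix the standardized laws of the two outcomes,
and put
\[
  Z_m=\frac{\widetilde\sigma(1)/\sigma(1)}{\widetilde\sigma(0)/\sigma(0)},\qquad
  B_m=\tfrac12\E[Z_m+Z_m^{-1}].
\]
Proposition 4.4 of \citet{cairafi} states that the FNA fails to win exactly when
$\sigma(1)/\sigma(0)$ lies in $C_m=[1/c_m,c_m]$, where
$c_m=B_m+\sqrt{B_m^2-1}$. Their Proposition 4.5 gives $c_m-1$ the order
$\sqrt{(\kappa-1)/m}$ for sub-Gaussian outcomes with kurtosis $\kappa$. The
implied pilot size for small $\Delta$ is of order $\kappa/\Delta^2$. These
statements concern one pair of shapes at a time. The example in the proof of
their Proposition 4.7 makes $B_m$ unbounded over $\F_\kappa$, so
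$w(\widetilde p)=1$ for every $m$.

\subsection{When Can a Pilot Beat Balance?}

Define
\[
  x=m\artanh\frac1{\sqrt\kappa},\qquad \bar x=m\artanh\frac1{\sqrt{\kappa+2}}.
\]
Both are within a constant factor of $m/\sqrt\kappa$, and both are equivalent to
it as $\kappa\to\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all
$\kappa\ge3$ and all even $m\ge4$.
\begin{enumerate}
\item[(a)] If $\cosh x<3$, that is, if $x<1.762\ldots$, then $w_m^*(\kappa)=1$.
\item[(b)] If $x\ge1$, then $w_m^*(\kappa)\ge\frac1{15}\,x^{-3/2}e^{-x}$.
\item[(c)] If $\bar x\ge1$, then $w_m^*(\kappa)\le C\,\bar x^{4}e^{-\bar x}$.
\end{enumerate}
If $\F_\kappa$ is restricted to outcomes with zero skewness, all three statements
hold with $\bar x$ replaced by $x$. In that case
$\log(1/w_m^*)=x+O(\log x)$ as $x\to\infty$, uniformly in $\kappa$.
\end{theorem}

The rule in (c) is explicit. It requires only $m$ and $\kappa$, and it is
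unaffected by shifts of either arm or by a common change of units. Its guarantee
holds for all shapes in the class at once. The lower bounds cover every rule,
including the pre-test and regularized rules of \citet{cairafi}.

To state the consequences, define the relative regret
\begin{equation}\label{eq:regret}
  \Reg(p,F)=\frac{\Sigma(p,F)}{\Sigma_*}-1
  =\E\frac{(p-p_*)^2}{p(1-p)}
  =\frac{\E\sinh^2((\ell-\lambda)/2)}{\cosh^2(\lambda/2)}.
\end{equation}

\begin{corollary}\label{cor:size}
\emph{(i)} Let $m^*(\kappa,w)$ be the smallest pilot size with
$w_m^*(\kappa)\le w$. For $\kappa\ge3$ and $0<w\le\frac12$, the ratio
\[
  \frac{m^*(\kappa,w)}{\sqrt\kappa\,\log(1/w)}
\]
lies between two positive absolute constants. It tends to one as
$\kappa\to\infty$ and $w\to0$, at any relative rates.

\emph{(ii)} The balanced allocation minimizes $\sup_{F\in\F_\kappa}\Reg(p,F)$ if
$\cosh x<3$. It does not if $m\ge C'\sqrt\kappa$, where $C'$ is an absolute
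constant.
\end{corollary}

Part (ii) extends the optimality of balance in \citet[Theorem 1]{zhao} from
designs with no pilot to pilots of order $\sqrt\kappa$, and shows that this order
is sharp. By contrast, with outcomes in $[0,1]$ and regret measured as a
difference, two observations per arm already improve on balance \citep{yamin}.

\begin{remark}
The main simulations of \citet{cairafi} use $m=20$. At that size, Theorem
\ref{thm:main}(a) applies to every $\kappa\ge130$. The kurtoses they report for
the treatment and control arms of a savings experiment lie between 156 and 310.
\end{remark}

\begin{remark}
The constant $C$ from our proof is large, and the gain of the rule in (c) is very
small. When $m\ll\kappa$, a small worst-case gain is unavoidable. To see this,
let each arm be zero with probability $1-1/\kappa$ and follow $\rho_{A_a}$
otherwise. The pilot is identically zero with probability $(1-1/\kappa)^m$.
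Sending $A_1/A_0$ to $0$ or $\infty$ in \eqref{eq:regret} shows that every rule
has maximum regret at least $(1-1/\kappa)^m$. The maximum regret of balance is
one.
\end{remark}

\subsection{Efficiency Loss from a Short Interval}

We now restrict attention to rules that are nearly as good as the infeasible
Neyman Allocation. Let
\[
  w_m^*(\kappa,r)=\inf\Big\{w(p):\ \sup_{F\in\F_\kappa}\Reg(p,F)\le r\Big\}.
\]

\begin{theorem}\label{thm:frontier}
Fix $\kappa\ge3$. If $r_m\to0$ and $mr_m\to\infty$, then
\[
  w_m^*(\kappa,r_m)=\frac1{\sqrt m}\,
  \exp\Big\{-(1+o(1))\frac{m\,r_m}{2(\kappa-1)}\Big\}.
\]
\end{theorem}

For example, $r_m=2A(\kappa-1)(\log m)/m$ gives the radius $m^{-1/2-A+o(1)}$ for
any $A>0$. The rule has two parts. The first sets $\ell$ to the point nearest
zero in a confidence interval for $\lambda$, which does no harm when the interval
covers. The second adds a small tilt like that of Section \ref{sec:toy}, whose
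expected gain pays for the rare failures of coverage.

\begin{remark}
Rules with maximum regret $O(1/m)$ must have $\liminf\sqrt m\,w(p)>0$. Otherwise,
letting $mr_m\to\infty$ slowly enough would contradict Theorem
\ref{thm:frontier}. The order $m^{-1/2}$ found by Cai and Rafi therefore cannot
be improved at regret $O(1/m)$, but it can at any larger order of regret.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under a kurtosis bound, the range of heteroskedasticity in which a pilot fails to
improve on balance can be made exponentially small in $m/\sqrt\kappa$, and no
smaller. If the rule must also approach the Neyman variance, Theorem
\ref{thm:frontier} gives the trade-off between that range and regret. We have not
determined the exact exponent for skewed outcomes at fixed $\kappa$, which lies
between $\bar x$ and $x$, or the exact pilot size at which balance ceases to be
minimax.

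\appendix
\section{Proofs}

We use the classical inequalities of Markov and Chebyshev \citep{rivlin}. For a
real polynomial $P$ of degree at most $j$ and $0<\epsilon<1$,
\begin{align}
  \max_{[0,1]}|P'|&\le2j^2\max_{[0,1]}|P|,\label{eq:markov}\\
  |P(0)|&\le\cosh\big(2j\artanh\sqrt\epsilon\big)\max_{[\epsilon,1]}|P|.
  \label{eq:cheb}
\end{align}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

Let $p$ be a rule with $w(p)<1$, and fix $w\in(w(p),1)$. Let $\mathcal S$ be the
set of pairs of finitely supported laws that are symmetric about zero. For
$G\in\mathcal S$, write $\Phi(G)=\E_GT$. Only symmetric laws are used below, so
the proof also covers the zero-skewness class.

\emph{Step 1: $\Phi$ is bounded on $\mathcal S$.} Take $G\in\mathcal S$ and
$b=\sqrt{(1+w)/(1-w)}$. Put $F_0=\frac12(G_0+\rho_A)$ and
$F_1=\frac12(G_1+\rho_{bA})$. As $A\to\infty$, both kurtoses tend to $2<\kappa$
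and $\Delta(F)\to w$. Thus $p$ wins at $F$ for large $A$, and \eqref{eq:win}
gives
\[
  2^{-m}\E_G|T|\le\E_F|T|\le1/(1-\Delta(F)).
\]
Hence $|\Phi(G)|\le2^m/(1-w)$. Also $\Phi(F)>0$, so $\Phi$ does not vanish
identically on $\mathcal S\cap\F_\kappa$.

\emph{Step 2: part (a).} Let $M=\sup_{\mathcal S\cap\F_\kappa}|\Phi|$, so that
$0<M<\infty$. Fix $\epsilon\in(1/\kappa,1)$ and $G\in\mathcal S\cap\F_\kappa$.
Suppose $\Phi(G)\le0$; otherwise exchange the roles of the arms. Let $F^t$ be
obtained by replacing $G_1$ with $(1-t)G_1+t\rho_A$.

As $A\to\infty$, the kurtosis of this arm tends to $1/t$ and $\Delta(F^t)\to1$,
uniformly in $t\in[\epsilon,1]$. Fix a large $A$. By \eqref{eq:win},
$0<\Phi(F^t)\le M$ on $[\epsilon,1]$. The function $t\mapsto M-2\Phi(F^t)$ is a
polynomial of degree at most $k$, so \eqref{eq:cheb} gives
\[
  M+2|\Phi(G)|\le M\cosh\big(m\artanh\sqrt\epsilon\big).
\]
Take the supremum over $G$ and let $\epsilon\downarrow1/\kappa$. We obtain
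$3\le\cosh x$, which proves (a).

\emph{Step 3: part (b).} Now let $M=\sup_{\mathcal S}|\Phi|$, and put
\[
  \gamma=\frac{\kappa}{3x},\qquad \epsilon=\frac1{\kappa-\gamma},\qquad
  g=\frac{2w}{1-w},\qquad \pi=\frac{g^2}{\gamma}.
\]
The derivative of $z\mapsto\artanh z^{-1/2}$ is $-1/(2\sqrt z(z-1))$. Its
absolute value is at most $3\kappa^{-3/2}$ for $z\ge2\kappa/3$. Since
$\kappa-\gamma\ge2\kappa/3$ and $m\le x\sqrt\kappa$, we have
$m\artanh\sqrt\epsilon\le x+1$. We claim that
\begin{equation}\label{eq:pi}
  \pi\ge m^{-2}e^{-2x-2}.
\end{equation}

We may assume $\pi<1$. For $G\in\mathcal S$, let $F^t$ have arms
$F^t_a=(1-t)G_a+t\rho_A$. Put $A'=A\sqrt{t(1+g/\pi)}$. Obtain $F^{t,+}$ from
$F^t$ by replacing arm 1 with $(1-\pi)F^t_1+\pi\rho_{A'}$, and obtain $F^{t,-}$
by making the same change to arm 0 instead.

Let $A\to\infty$. The following limits are uniform in $t\in[\epsilon,1]$. The
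unchanged arm has variance asymptotic to $tA^2$ and limiting kurtosis
$1/t\le\kappa-\gamma$. The changed arm has variance asymptotic to $t(1+g)A^2$ and
limiting kurtosis
\[
  \frac{(1-\pi)/t+\pi+2g+g^2/\pi}{(1+g)^2}\le\frac{\kappa+2g}{(1+g)^2}<\kappa .
\]
In particular, $\Delta(F^{t,\pm})\to\pm g/(2+g)=\pm w$. Fix a large $A$. Then
\eqref{eq:win} gives $\Phi(F^{t,-})<0<\Phi(F^{t,+})$ for all $t\in[\epsilon,1]$.

With $t$ and $A'$ held fixed, $\Phi$ is a polynomial of degree at most $k$ in the
weight placed on $\rho_{A'}$. It is bounded by $M$ when that weight is in
$[0,1]$. By \eqref{eq:markov}, $|\Phi(F^{t,\pm})-\Phi(F^t)|\le2k^2M\pi$. The two
signs therefore force
\[
  |\Phi(F^t)|\le m^2M\pi\qquad\text{for all }t\in[\epsilon,1].
\]
Since $\Phi(F^t)$ is a polynomial of degree at most $m$ in $t$, \eqref{eq:cheb}
gives $|\Phi(G)|\le m^2M\pi e^{2x+2}$. Taking the supremum over $G$ proves
\eqref{eq:pi}.

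It follows that $g^2=\gamma\pi\ge e^{-2x-2}/(3x^3)$. Hence
$w\ge\min\{g,1\}/3\ge x^{-3/2}e^{-x}/15$. Letting $w\downarrow w(p)$ proves (b).
\qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

Let $K=\kappa+2$, or $K=\kappa$ in the zero-skewness case. Put
$\beta=\artanh K^{-1/2}$, and write $\bar x=m\beta$ in both cases. Since $K\ge3$,
we have $1\le\beta\sqrt K\le1.15$. Define
\[
  \delta=4e^{13-\bar x},\qquad w=10^6\,\bar x^4\delta,\qquad L=4/w.
\]
We construct a rule with $w(p)\le w$. We may assume $w<1$, which implies
$\bar x>13$.

\emph{Step 1: moments about any center.} For each arm and every real $c$,
\begin{equation}\label{eq:center}
  \E(Y(a)-c)^4\le K\big(\E(Y(a)-c)^2\big)^2 .
\end{equation}
To check this, standardize $Y=Y(a)$ and let $\gamma=\E Y^3$. Cauchy--Schwarz
applied to $Y$ and $Y^2-1$ gives $\gamma^2\le\kappa-1$. Moreover,
\[
  K(1+c^2)^2-\E(Y-c)^4\ge(K-\kappa)+4\gamma c+(2K-6)c^2 .
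\]
If $K=\kappa+2$, the right side is at least $2(1+\gamma c)^2$. If $K=\kappa$ and
$\gamma=0$, it is nonnegative because $\kappa\ge3$.

\emph{Step 2: a polynomial weight.} Let $l=\lceil\sqrt K\rceil$ and
$d=k-4-3(l-1)$. Then $2d\beta\ge\bar x-13>0$. With $\mathrm{Ch}_d$ the Chebyshev
polynomial of the first kind of degree $d$, define
\[
  R(y)=\frac{1+\mathrm{Ch}_d\big(\frac{K+1-2Ky}{K-1}\big)}
            {1+\mathrm{Ch}_d\big(\frac{K+1}{K-1}\big)},\qquad
  J(\sin^2\phi)=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^2 .
\]
The Fej\'er factor $J$ is a polynomial of degree $l-1$. Both $R$ and $J$ map
$[0,1]$ into $[0,1]$ and equal one at zero. Since $(K+1)/(K-1)=\cosh2\beta$,
\begin{equation}\label{eq:RJ}
  R(y)\le\frac2{1+\cosh 2d\beta}\le\delta\ \text{ on }[1/K,1],\qquad
  J(y)\le\frac1{Ky}\ \text{ on }(0,1].
\end{equation}
Let $Q(y)=R(y)J(y)^3=\sum_{j=0}^{k-4}q_jy^j$. Applying \eqref{eq:markov} to
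$Q-\frac12$ gives $Q(y)\ge1-k^2y$ on $[0,1]$.

\emph{Step 3: the statistic.} Put $W_{a,i}=(Y_{a,i}-Y_{a,1})^2$ and
$Z_a=\frac12(Y_{a,3}-Y_{a,4})^2$. For $s>0$, define
\begin{align*}
  \widehat\omega(s)&=s^{-2}\sum_{a}W_{a,2}\,\mathbf 1\{W_{a,2}<s\},\\
  \widehat D(s)&=\min\{L,Z_1/s\}-\min\{L,Z_0/s\},\\
  \widehat Q_a(s)&=\sum_{j=0}^{k-4}q_j\prod_{i=5}^{j+4}\min\{1,W_{a,i}/s\},
\end{align*}
and
\[
  U=\int_0^\infty\widehat D(s)\,\widehat Q_0(s)\,\widehat Q_1(s)\,
  \widehat\omega(s)\,ds .
\]
Since $\int\widehat\omega\le2$, we have $|U|\le B:=2L(\sum_j|q_j|)^2$. The
statistic is invariant to shifts and to a common rescaling, and it changes sign
when the arms are exchanged. To study $|\Delta|\ge w$, we may therefore assume
$\sigma^2(0)+\sigma^2(1)=1$ and $\Delta\ge w$.

Write $\E'$ for expectation given $(Y_{0,1},Y_{1,1})$, and set
\[
  \nu_a=\E'W_{a,2},\quad y_a(s)=\E'\min\{1,W_{a,2}/s\},\quad y=y_0+y_1,\quad
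  \omega=\E'\widehat\omega,\quad D=\E'\widehat D .
\]
Then $\nu_a\ge\sigma^2(a)$, $\E\nu_a=2\sigma^2(a)$ and
$y(s)=\int_s^\infty\omega$. By \eqref{eq:center}, $\E'W_{a,2}^2\le K\nu_a^2$. The
four factors in $U$ are conditionally independent, so Fubini's theorem gives
\begin{equation}\label{eq:EU}
  \E'U=\int_0^\infty D(s)\,Q(y_0(s))\,Q(y_1(s))\,\omega(s)\,ds .
\end{equation}

\emph{Step 4: scales $s\ge K/8$ have the correct sign.} We have
$\E Z_a=\sigma^2(a)$ and $\E Z_a^2\le(\kappa+3)/2\le K$. The inequality
$(z-u)_+\le z^2/(4u)$ gives, for $s\ge K/8$,
\[
  sD(s)\ge\Delta-\E(Z_1-Ls)_+\ge\Delta-\frac{K}{4Ls}\ge\Delta-\frac w2
  \ge\frac\Delta2 .
\]
So the integrand in \eqref{eq:EU} is nonnegative on this range.

The event $\nu_0+\nu_1\le4$ has probability at least $\frac12$. On it, consider
$s\ge s_*:=8K\bar x^2$. Since $k^2\le K\bar x^2$, we have
$y_a(s)\le4/s\le1/(2k^2)$, and so $Q(y_a(s))\ge\frac12$. Also
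\[
  s^2\omega(s)\ge\sum_a(\nu_a-K\nu_a^2/s)\ge\tfrac12 .
\]
The contribution of $s\ge K/8$ to $\E U$ is therefore at least
\[
  \frac12\int_{s_*}^\infty\frac{\Delta}{2s}\cdot\frac14\cdot\frac1{2s^2}\,ds
  =\frac{\Delta}{4096\,K^2\bar x^4}.
\]

\emph{Step 5: scales $s<K/8$ are suppressed.} If $\sigma^2(a)\ge\frac14$, then
$s\le K\nu_a/2$. With $z=W_{a,2}/(K\nu_a)$, this implies
$\min\{1,W_{a,2}/s\}\ge2z-z^2$. Taking expectations gives
$y_a(s)\ge2/K-1/K=1/K$. This always applies to arm 1, and it applies to both arms
if $\Delta\le\frac12$. By \eqref{eq:RJ}, $R(y_0)R(y_1)\le\delta^j$, where $j=2$
if $\Delta\le\frac12$ and $j=1$ otherwise.

Next, $Z_a\le W_{a,3}+W_{a,4}$ gives $|D(s)|\le2Ly(s)$. Since
$\max\{y_0,y_1\}\ge y/2$, we also have $J(y_0)J(y_1)\le\min\{1,2/(Ky)\}$. Change
variables using $dy=-\omega\,ds$. The contribution of $s<K/8$ to \eqref{eq:EU} is
then at most
\[
  \delta^j\int_0^\infty2Ly\,\min\Big\{1,\frac2{Ky}\Big\}^3dy
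  =\frac{48\,\delta^j}{wK^2}
\]
in absolute value.

\emph{Step 6: the rule.} Our choice of $w$ ensures that
$48\delta^j/w\le\Delta/(8192\,\bar x^4)$. For $j=2$ this uses $\Delta\ge w$, and
for $j=1$ it uses $\Delta>\frac12$. Put $c_*=1/(8192K^2\bar x^4)$. Steps 4 and 5
show that $\Delta\,\E U\ge c_*\Delta^2$ whenever $|\Delta|\ge w$.

Take the rule with tilt $T=\eta U$, where $\eta=c_*w^2/B^2$. By \eqref{eq:H},
\begin{equation}\label{eq:margin}
  H(p,F)\le\tfrac12\eta^2B^2-\eta c_*\Delta^2\le-\tfrac12\eta c_*w^2<0
  \qquad\text{whenever }|\Delta|\ge w .
\end{equation}
Thus $w(p)\le w$. \qed

\subsection{Proof of Corollary \ref{cor:size}}

(i) If $w_m^*\le w\le\frac12$, parts (a) and (b) of Theorem \ref{thm:main} give
$x>1.76$ and $x+\frac32\log x+\log15\ge\log(1/w)$. Conversely, by part (c), it
suffices that $\bar x\ge1$ and $\bar x-4\log\bar x-\log C\ge\log(1/w)$. Both
claims follow by comparing $x$ and $\bar x$ with $m/\sqrt\kappa$.

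(ii) By \eqref{eq:H},
\[
  1+\Reg(p,F)=\frac{2+H(p,F)}{1+\sqrt{1-\Delta^2}} .
\]
The supremum of this ratio is $2$ for balance, and at least $2$ for any rule with
$w(p)=1$. Theorem \ref{thm:main}(a) gives the first claim.

If $m\ge C'\sqrt\kappa$, the rule in \eqref{eq:margin} has $w\le\frac12$ and
$|T|\le1$. For $|\Delta|\ge\frac12$, the ratio is at most
$2-\frac12\eta c_*w^2$. For $|\Delta|<\frac12$ we have $H\le1$, so the ratio is
at most $3/(1+\sqrt3/2)<2$. \qed

\subsection{Proof of Theorem \ref{thm:frontier}: Lower Bound}

Write $r=r_m$. Fix $t\in(1/\kappa,1)$ and $\epsilon\in(0,1)$. The constants $c,C$
may depend on these. For small $|z|$, let $F^z$ have arms
\[
  F^z_a=(1-t_a)\delta_0+t_a\rho_1,\qquad t_1=t(1+z),\quad t_0=t(1-z),
\]
where $\delta_0$ is the point mass at zero. Then $F^z\in\F_\kappa$ and
$\Delta(F^z)=z$. Let $f_z$ be the probability mass function of the pilot. This is
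a smooth family on a fixed finite support. Its Fisher information at $z=0$ is
$I=t/(1-t)$ per observation.

Let $p$ have maximum regret at most $r$. There is nothing to prove if
$w(p)\ge m^{-1/2}$, so take $u$ with $w(p)<u\le m^{-1/2}$.

\emph{Step 1: winning at $\pm u$ forces a small tilt.} Let $\bar\E$ denote
expectation under $(f_u+f_{-u})/2$, and let $S=(f_u-f_{-u})/(f_u+f_{-u})$.
Averaging \eqref{eq:win} at $F^u$ and $F^{-u}$ gives
$\bar\E h(T)\le u\,\bar\E[ST]$.

For $|v|\le1$, Cauchy--Schwarz gives $vT+\sqrt{1-v^2}\le\sqrt{1+T^2}$, and hence
$vT\le h(T)+v^2$. Taking $v=2uS$ yields $\bar\E h(T)\le4u^2\,\bar\E S^2$. Squared
Hellinger distance is subadditive over independent observations, so
\[
  \bar\E S^2\le\sum\big(\sqrt{f_u}-\sqrt{f_{-u}}\big)^2\le Cmu^2 .
\]
Thus $\E_uh(T)\le Cmu^4$. Since $h(T)\ge2(2p-1)^2$, the event
$\mathcal A=\{2p-1>\epsilon\sqrt r\}$ satisfies
\begin{equation}\label{eq:A}
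  \Prob_u(\mathcal A)\le Cmu^4/r .
\end{equation}

\emph{Step 2: low regret forces a tilt nearby.} Let $z=2(1+2\epsilon)\sqrt r$.
Under $F^z$ we have $2p_*-1\ge z/2$. By \eqref{eq:regret},
\[
  r\ge\E_z(2p-2p_*)^2\ge(1+\epsilon)^2\,r\,\Prob_z(\mathcal A^c),
\]
so $\Prob_z(\mathcal A)\ge1-(1+\epsilon)^{-2}$.

We have $z\to0$, $mz^2\to\infty$ and $u=o(z)$. Under $f_z$, the log likelihood
ratio $\log(f_z/f_u)$ has mean $(1+o(1))mIz^2/2$ and variance $O(mz^2)$,
uniformly in $u\le m^{-1/2}$. It is therefore at most $(1+2\epsilon)mIz^2/2$ with
probability tending to one. Changing measure gives
\[
  \Prob_u(\mathcal A)\ge c\exp\{-2(1+2\epsilon)^3Imr\}.
\]
Combine this with \eqref{eq:A} and let $u\downarrow w(p)$. Since $mr\to\infty$,
for large $m$ we obtain
\[
  \sqrt m\,w(p)\ge\exp\{-(1+2\epsilon)^3Imr/2\}.
\]
Finally let $\epsilon\downarrow0$ and $t\downarrow1/\kappa$, so that
$I\to1/(\kappa-1)$. \qed

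\subsection{Proof of Theorem \ref{thm:frontier}: Upper Bound}

Fix a large integer $b$. The constants $c,C$ may depend on $b$ and $\kappa$,
while the constant in $O(1/b)$ is absolute. All statements hold for sufficiently
large $m$, uniformly over $\F_\kappa$. We write $[z]_u$ for the projection of $z$
onto $[-u,u]$.

\emph{Step 1: the rule.} In each arm, reserve $\lceil k/b\rceil$ observations and
divide them into groups of a fixed size, discarding any remainder. By Chebyshev's
inequality, this size can be chosen, depending only on $b$ and $\kappa$, so that
a group's sample variance is within a factor $e^{1/b}$ of $\sigma^2(a)$ with
probability at least $\frac34$. Let $v_a$ be a median of these sample variances.
By Hoeffding's inequality, the event
\[
  \mathcal E=\{|\log(v_a/\sigma^2(a))|\le1/b\text{ for }a=0,1\}
\]
has probability at least $1-e^{-cm}$. If some $v_a$ is zero, use $p=\frac12$.

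Divide the remaining observations of each arm into
$N=\lfloor(k-\lceil k/b\rceil)/b\rfloor$ blocks of size $b$. Let $X_{a,j}\ge0$ be
the unbiased sample variance of block $j$. Its variance is at most
$\tau^2\sigma^4(a)$, where $\tau^2=(\kappa-1)/b+2/(b(b-1))$. Set
\[
  q=\frac{\tau^2}N,\quad \zeta=2(1-b^{-1/2})\sqrt r,\quad
  \theta=\frac\zeta q,\quad \gamma=\frac\theta N,\quad
  \alpha=\exp\Big\{-\Big(1-\frac8b\Big)\frac{\zeta^2}q\Big\}.
\]
Then $\gamma\to0$, $\theta\ge\sqrt m$, $\alpha\to0$ and $\log(1/\alpha)=o(m)$.
Define
\[
  \overline M_a=\frac1N\sum_jX_{a,j},\qquad
  \underline M_a=v_a\Big[1+\frac1\theta\sum_j
  \log\big(1+\gamma(X_{a,j}/v_a-1)\big)\Big]\le\overline M_a .
\]
Let $\mathcal I$ be the closed interval with center $\frac12\log(v_1/v_0)$ and
radius $1/b$. Let $\underline\lambda$ and $\overline\lambda$ be the projections
onto $\mathcal I$ of
\[
  \tfrac12\log(\underline M_1/\overline M_0)-\tfrac34\zeta
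  \qquad\text{and}\qquad
  \tfrac12\log(\overline M_1/\underline M_0)+\tfrac34\zeta .
\]
If either term of the first ratio is not positive, let $\underline\lambda$ be the
left endpoint of $\mathcal I$. In the same situation for the second ratio, let
$\overline\lambda$ be the right endpoint. Always
$\underline\lambda\le\overline\lambda$. Let $\ell_0$ be the point of
$[\underline\lambda,\overline\lambda]$ nearest zero. The rule is
\[
  \ell=\ell_1+\tfrac12\arsinh T_2,\qquad \ell_1=[\ell_0]_{\log m},\qquad
  T_2=\Big[\sqrt\alpha\,\frac{\overline M_1-\overline M_0}{v_0+v_1}\Big]_{m^{-1/2}} .
\]
It changes sign when the arms are exchanged. Below, primes denote conditioning on
a realization of the reserved data in $\mathcal E$. For such a realization,
$\lambda\in\mathcal I$.

\emph{Step 2: coverage.} Put $A_1=\underline M_1/\sigma^2(1)$,
$A_0=\overline M_0/\sigma^2(0)$ and $\theta_1=\theta\sigma^2(1)/v_1$. The
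variables $A_0$ and $A_1$ are conditionally independent. With
$u=\sigma^2(1)/v_1-1$,
\[
  \E'e^{\theta_1(A_1-1)}=e^{-\theta u}(1+\gamma u)^N\le1 .
\]
For $s\ge0$ and $\xi\le1$, we have $e^{s\xi}\le1+s\xi+s^2\xi^2e^s/2$. Applying
this to each block gives
\[
  \E'e^{-s(A_0-1)}\le\exp\{s^2qe^{s/N}/2\}.
\]
Let $0\le y\le2/b$ and $\varrho=e^{2y+3\zeta/2}$. The event
$\underline\lambda>\lambda+y$ implies $A_1>\varrho A_0$, and hence
$(A_1-1)-\varrho(A_0-1)>2y+3\zeta/2$. Markov's inequality gives
\begin{equation}\label{eq:cover}
  \Prob'(\underline\lambda>\lambda+y)
  \le\exp\Big\{-\theta_1\big(2y+\tfrac32\zeta\big)
  +\tfrac12\theta_1^2\varrho^2qe^{\theta_1\varrho/N}\Big\}
  \le\alpha e^{-\theta y}.
\end{equation}
The last step uses $\theta\zeta=\theta^2q=\zeta^2/q$, together with
$\theta_1\ge(1-1/b)\theta$ and
$\theta_1^2\varrho^2e^{\theta_1\varrho/N}\le(1+12/b)\theta^2$. For $y>2/b$ the
probability is zero. By symmetry, the same bound holds for
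$\Prob'(\overline\lambda<\lambda-y)$.

\emph{Step 3: regret.} From now on we may assume $\lambda\ge0$. For
$\xi=X_{1,j}/v_1-1\ge-1$,
\[
  0\le\gamma\xi-\log(1+\gamma\xi)\le\frac{\gamma^2\xi^2}{2(1-\gamma)},\qquad
  |\log(1+\gamma\xi)|\le\frac{\gamma|\xi|}{1-\gamma}.
\]
Since $\tau^2\ge2/b$, we have
$\E'\xi^2\le e^{2/b}\tau^2+(e^{1/b}-1)^2\le(1+O(1/b))\tau^2$. Using
$\gamma\tau^2=\zeta$, we obtain
\[
  0\le1-\E'A_1\le(1+O(1/b))\zeta/2,\qquad \E'A_0=1,\qquad
  \operatorname{Var}'(A_a)\le C/m .
\]
Thus $\min\{A_0,A_1\}\ge1-1/b$ except with conditional probability $C/m$. When
this inequality holds,
\[
  |\underline\lambda-\lambda|\le\frac34\zeta+\frac{|A_1-A_0|}{2(1-1/b)} .
\]
In all cases $|\underline\lambda-\lambda|\le2/b$. Since $m\zeta^2\to\infty$, it
follows that $\E'(\underline\lambda-\lambda)^2\le(1+O(1/b))\zeta^2$. Moreover,
either $\ell_0=\underline\lambda$ or
$\underline\lambda\le\ell_0\le0\le\lambda$. Hence
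$|\ell_0-\lambda|\le|\underline\lambda-\lambda|$.

By \eqref{eq:regret}, $\sqrt{\Reg(p,F)}$ is the $L^2$ norm of
$\sinh(\ell/2)-\tanh(\lambda/2)\cosh(\ell/2)$. Replacing $\lambda$ by
$\lambda_1=[\lambda]_{\log m}$ changes the hyperbolic tangent by at most $2/m$,
and $\cosh(\ell/2)\le2\sqrt m$. Therefore
\[
  \sqrt{\Reg(p,F)}\le\big\|\sinh((\ell-\lambda_1)/2)\big\|_2+4/\sqrt m .
\]
On $\mathcal E$, we have
$|\ell-\lambda_1|\le|\underline\lambda-\lambda|+m^{-1/2}\le3/b$. The complement
contributes at most $Cm^2e^{-cm}$ to the squared norm. For large $b$ we conclude
that
\[
  \Reg(p,F)\le(1+O(1/b))\,\zeta^2/4\le r .
\]

\emph{Step 4: comparison with balance.} Let
$\psi(\ell)=\cosh\ell-1-\Delta\sinh\ell$, so that $H(p,F)=\E\psi(\ell)$. This
function is convex, symmetric about $\lambda$, and nonpositive on $[0,2\lambda]$.
By convexity,
\begin{equation}\label{eq:split}
  2\psi(\ell)\le\psi(2\ell_1)+\big(h(T_2)-\Delta T_2\big).
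\end{equation}

On $\mathcal E$, the distance $y$ from $\ell_1$ to $[0,\lambda]$ is at most
$(\underline\lambda-\lambda)_++(\lambda-\overline\lambda)_+\le2/b$. Thus
$\psi(2\ell_1)\le\psi(-2y)\le C(y^2+\Delta y)$. Integrating \eqref{eq:cover} and
using $\theta\ge\sqrt m$ gives
\[
  \E'\psi(2\ell_1)\le C\alpha\big(m^{-1}+\Delta m^{-1/2}\big).
\]

For the second term of \eqref{eq:split}, write $T_2=[V]_u$ with $u=m^{-1/2}$. The
conditional mean $\mu$ and variance $s^2$ of $V$ satisfy
$\frac12\sqrt\alpha\,\Delta\le\mu\le2\sqrt\alpha\,\Delta$ and
$s^2\le C\alpha/m$. Let $\mu_0=\min\{\mu,u/2\}$. Then
\[
  T_2\ge[\mu_0+V-\mu]_u\ge\mu_0+(V-\mu)-(V-\mu-u/2)_+,
\]
so $\E'T_2\ge\mu_0-s^2/(2u)$. Also
$\E'T_2^2\le\min\{u^2,\mu^2+s^2\}\le4\mu_0^2+s^2$. Since $\alpha\to0$, we have
$\mu_0\le\Delta/4$. Hence
\[
  \E'[h(T_2)-\Delta T_2]\le-\tfrac12\Delta\mu_0
  +C\alpha\big(m^{-1}+\Delta m^{-1/2}\big).
\]

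The complement of $\mathcal E$ contributes at most $Cme^{-cm}\le\alpha/m$ to $H$.
Writing $z=\sqrt m\,\Delta$ and collecting terms,
\[
  mH(p,F)\le C\alpha(1+z)-c\min\{\sqrt\alpha\,z^2,\,z\}.
\]
Since $\alpha\to0$, the right side is negative for all $z\ge C_1\alpha^{1/4}$,
where $C_1$ is a large constant. Thus $\sqrt m\,w(p)\le C_1\alpha^{1/4}$, and
\[
  \liminf_{m\to\infty}\frac{-\log\big(\sqrt m\,w_m^*(\kappa,r_m)\big)}{mr_m}
  \ge\frac{(1-8/b)(1-b^{-1/2})^2(1-1/b)}{2\big(\kappa-1+2/(b-1)\big)} .
\]
Letting $b\to\infty$ completes the proof. \qed

\end{document}
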